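\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OFW}{\textsf{Optimistic-Frank-Wolfe}}
\newcommand{\LFW}{\textsf{Lookahead-Frank-Wolfe}}

\title{Accelerated Continuous Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how quickly the ratio $1-1/e$ can be approached when a monotone DR-submodular function of $n$ variables is maximized over a convex body. The error of the Frank-Wolfe method decays like $1/K$ in the number $K$ of its steps. We show that whether this rate can be accelerated depends on the body. For general convex bodies it cannot. Over a network flow polytope, every $(1-1/e-\eps)$-approximation needs $\Omega(1/\eps)$ rounds of queries, even with exponentially many queries per round, and this is tight up to logarithmic factors. For polymatroids it can. We give an algorithm that uses $\tilde O(1/\sqrt\eps)$ rounds, with no dependence on a smoothness or Lipschitz constant. In particular, a monotone submodular set function can be maximized to within $1-1/e-\eps$ over any matroid in $\tilde O(1/\sqrt\eps)$ adaptive rounds, compared with $\tilde O(1/\eps^3)$ in the literature.
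\end{abstract}

\section{Introduction}

When an objective is defined by a large data set, many of its gradients can be evaluated in parallel. The running time is then governed by how many evaluations must be made one after another. In convex optimization, the main tool for reducing this number is acceleration, which turns an error of order $1/K$ after $K$ steps into one of order $1/K^2$.

Monotone continuous DR-submodular functions are not concave, yet first-order methods maximize them to within the optimal factor $1-1/e$ \citep{calinescu11,bian17}. \citet{chen18} obtained this factor for an arbitrary convex body, and in the online setting, by letting online linear learners choose the Frank-Wolfe directions. With $K$ sequential directions their method loses $\beta R^2/(2K)$ per function, where $\beta$ is the smoothness constant and $R$ is the radius of the body. This term is the reason for their choice $K=\sqrt T$ at horizon $T$.

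In this work we ask whether the rate $1/K$ belongs to the method or to the problem, already for a single function. We measure the error relative to the optimum and allow no dependence on $\beta$. This is what applications to set functions require, since for a multilinear extension $\beta R^2$ can exceed the optimum by a factor polynomial in $n$.

\paragraph{Our contributions} We count the rounds of queries needed for a $(1-1/e-\eps)$-approximation.
\begin{itemize}
\item For polymatroids we propose \LFW, which needs $O(\eps^{-1/2}\log^9(n/\eps))$ rounds (Theorem~\ref{thm:upper}). The same bound holds for set functions under any matroid constraint (Corollary~\ref{cor:matroid}).
\item For general convex bodies we prove that $\Omega\big(\eps^{-1}\log n/\log(\eps^{-1}\log n)\big)$ rounds are necessary (Theorem~\ref{thm:lower}). The simple method that we use as a warm start matches this up to logarithmic factors. For polynomially small $\eps$, the best published lower bound that we know of has order $\eps^{-1/3}$, up to logarithms \citep{li20}.
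\end{itemize}
Thus polymatroids and general convex bodies, which have the same optimal approximation ratio, are polynomially separated in the time it takes to approach it.

\section{Preliminaries}

\subsection{Notation}

\paragraph{Vectors} Inequalities between vectors, the minimum $\wedge$ and the positive part $(\cdot)_+$ are entrywise. For $A\subseteq[n]$, the vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere, and $x(A)=\sum_{i\in A}x_i$. We assume $n\ge2$ and $\eps\le1/14$, and put $J=\lceil C_0\log(n/\eps)\rceil$ for a sufficiently large absolute constant $C_0$.

\paragraph{Divergence} Given weights $p>0$, let
\[
\KL(q,u)=\sum_i p_i\Big(q_i\log\frac{q_i}{u_i}-q_i+u_i\Big)\ge0 .
\]
If $q$ maximizes $\ip{\sigma}{\cdot}-W\,\KL(\cdot,u)$ over a convex set $\cP\subseteq\R^n_+$ that contains a positive vector, then $q>0$, and first-order optimality gives the three-point inequality
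\begin{equation}\label{eq:three}
\ip{\sigma}{z-q}\le W\,[\KL(z,u)-\KL(z,q)-\KL(q,u)]\qquad\forall z\in\cP .
\end{equation}

\subsection{Submodularity}

\paragraph{DR-Submodularity} A twice continuously differentiable function $f\ge0$ on a box $\prod_i[0,b_i]$ is \emph{monotone DR-submodular} if $\nabla f\ge0$ and all entries of $\nabla^2f$ are non-positive. Then $x\le x'$ implies $\nabla f(x)\ge\nabla f(x')$, and $f$ is concave along non-negative directions. We assume no bound on the derivatives.

\paragraph{Polymatroids} A \emph{polymatroid} is a set $\{x\ge0: x(A)\le\mathrm{rk}(A)\ \forall A\subseteq[n]\}$, where $\mathrm{rk}$ is a monotone submodular set function with $\mathrm{rk}(\emptyset)=0$. Matroid polytopes are examples.

\subsection{Continuous Submodular Maximization in Rounds}\label{sec:model}

The algorithm knows a compact convex set $\cP$ inside the box. In each \emph{round} it submits a batch of points and receives $f$ and $\nabla f$ at each of them. It is an $\alpha$-approximation if its output $x\in\cP$ satisfies $\E f(x)\ge\alpha\,\OPT$, where $\OPT=\max_\cP f$. We count only access to $f$. As is customary for projections, explicit convex programs over $\cP$ are taken to be solved exactly.

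For the upper bounds we normalize the problem. Delete the coordinates that vanish on $\cP$, and rescale the others so that $\max_{x\in\cP}x_i=1$. Averaging the $n$ coordinate maximizers gives a point $\bar u\in\cP$ with $\bar u\ge\one/n$, so $f(\bar u)\ge\OPT/n$. We run the guesses $M=2^jf(\bar u)$, $0\le j\le\lceil\log_2n\rceil$, in parallel, abort any run that exceeds the round budget, and return the best feasible output. So we may assume that $M\in[\OPT,2\,\OPT]$ is known. In the analysis we scale $f$ so that $\OPT=1$.

Let $y$ be an optimal point. For $z\in[0,1]^n$ we have
\[
f(y)-f(z)\le\ip{\nabla f(z)}{(y-z)_+}\le\sum_iy_i(1-z_i)\,\partial_if(z).
\]
As in measured continuous greedy \citep{feldman11}, we replace $f$ by $x\mapsto f(1-e^{-x_1},\dots,1-e^{-x_n})$. The new function, again called $f$, is monotone DR-submodular on all of $\R^n_+$, is at most the old one on $\cP$, and satisfies
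\begin{equation}\label{eq:cert}
f(x)+\ip{\nabla f(x)}{y}\ge1\qquad\forall x\in\R^n_+ .
\end{equation}
We write $U(x)=\max_{q\in\cP}\ip{\nabla f(x)}{q}$.

\section{Algorithms and Main Results}

We first describe a method with rate $1/K$ that works for every convex body and supplies our starting point. We then accelerate it for polymatroids, and finally show that it cannot be accelerated in general.

\subsection{$\tilde O(1/\eps)$ Rounds via \OFW}

As in \citet{chen18}, the directions are chosen by online learning. Here a single learner is carried along the Frank-Wolfe path. It is the optimistic regularized leader of \citet{rakhlin13}, with a correction term in the spirit of \citet{steinhardt14}; see Algorithm~\ref{alg:ofw}.

\begin{algorithm}[htb]
\caption{\OFW}\label{alg:ofw}
\begin{algorithmic}[1]
\Require start $x_0$, step size $a$, weights $\omega_0,\dots,\omega_{K-1}\in(0,1]$
\State $p\gets2\nabla f(x_0)+U(x_0)\one/n$, \quad $\theta_0\gets0$
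\For{$k\gets0,\dots,K-1$}
\State $q_k\gets\argmax_{q\in\cP}\ \ip{\theta_k+\omega_k\nabla f(x_k)}{q}-\KL(q,\one/n)$
\State $x_{k+1}\gets x_k+aq_k$, \quad $\theta_{k+1}\gets\theta_k+\omega_k\big(2\nabla f(x_{k+1})-\nabla f(x_k)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:warm}
\emph{\textbf{(Proof in Appendix~\ref{app:warm})}}
Let $\cP$ be any convex body, normalized as in Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] In $O(J^3)$ rounds one can find $t_0\le3/4$ and $x_0\in t_0\cP$ with $f(x_0)\ge t_0-\eps$ and $U(x_0)\le9M$.
\item[(b)] A $(1-1/e-\eps)$-approximation can be found in $O(\eps^{-1}\log n+\log^3n)$ rounds.
\end{enumerate}
\end{prop}

\subsection{$\tilde O(1/\sqrt\eps)$ Rounds for Polymatroids via \LFW}\label{sec:lfw}

During a step of length $a$, the gradient of a smooth function changes by $O(a)$. A learner that has looked along the step in advance therefore needs only $O(a)$ regularization, and its total regret costs about $a^2$. Without smoothness this breaks down in two ways. A partial derivative may collapse within one step. The learner may also multiply a tiny coordinate by a large factor, and so leave the region that has been explored.

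We handle both by applying \eqref{eq:cert} at points that are \emph{ahead} of the iterate in the offending coordinates. This raises the term $f(x)$ in \eqref{eq:cert}. However, because the Hessian is symmetric, coordinates whose derivatives fall quickly along a direction also lower the derivative in that direction quickly. We show that the second effect pays for the first. Large increases are explored by doubling upper limits on the coordinates. The exchange property of polymatroids ends this exploration after $O(J)$ rounds.

Fix the iterate $x$ and the step size $a$, and put
\[
F(z)=\frac{f(x+az)-f(x)}{a},\qquad g(z)=\nabla F(z)=\nabla f(x+az).
\]
Let $(\lambda,\Lambda)$ have density $e^{-\Lambda}$ on $\{0\le\lambda\le\Lambda\}$. Its marginal densities are $e^{-\lambda}$ and $\Lambda e^{-\Lambda}$. Define
\[
H(z)=\E F(\lambda z),\quad G(z)=\E g(\lambda z),\quad c(z)=G(z)-\E g(\Lambda z),\quad b(z)=c(z)-aG(z).
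\]
Here $aH(z)$ is the gain from a step of random length in direction $z$, and $c_i(z)\ge0$ measures how much the $i$-th derivative falls during the step. Each expectation is estimated by sampling in one round. The method is given in Algorithms~\ref{alg:lfw} and~\ref{alg:dir}, where $\psi(q)=\sum_i\psi_i(q_i)$ is a separable model of the gain.

\begin{algorithm}[htb]
\caption{\LFW}\label{alg:lfw}
\begin{algorithmic}[1]
\Require polymatroid $\cP$, and $(x_0,t_0)$ from Proposition~\ref{prop:warm}(a)
\State $x\gets x_0$, \quad $t\gets t_0$, \quad $p\gets\nabla f(x_0)+M\one/n$, \quad $u\gets\one/n$
\For{at most $N=\lceil2J^7\eps^{-1/2}\log(1/\eps)\rceil$ steps, while $t<1-\eps$,}
\State $W\gets\sqrt\eps\,(1-t)$, \quad $w\gets W/J^3$, \quad $a\gets W/J^7$
\State Compute $q$ and $u'$ by Algorithm~\ref{alg:dir}
\State Draw $\xi$ from the exponential distribution of rate $1+a$, and set $\xi\gets\min\{\xi,J\}$
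\State $x\gets x+a\xi q$, \quad $t\gets t+a\xi$, \quad $u\gets u'$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{\textsf{Direction}}\label{alg:dir}
\begin{algorithmic}[1]
\State $S\gets\{i:c_i(u)\le wp_i\}$, \quad $D\gets[n]\setminus S$
\State $v\gets u+\delta$, where $\delta_i=Ju_ib_i(u)/(Wp_i)$ for $i\in S$ and $\delta_i=0$ for $i\in D$
\State $\bar q^{\,-1}\gets v+v_S/J$, \quad $s^0\gets v_D/J$, \quad $\psi_i(\tau)\gets G_i(v)\,\tau$ for $\tau\in[0,\bar q^{\,-1}_i]$
\For{$\ell\gets0,1,2,\dots$}
\State $\pi^\ell\gets J^4(s^0+\dots+s^\ell)$
\State $D_\ell\gets D\cup\{i:G_i(v)-\E g_i(\lambda v+\pi^\ell)>wp_i\}$
\State $\gamma^\ell\gets\E g(Z^\ell)$, where $Z^\ell=\lambda v+(\Lambda+1-\lambda)v_{D_\ell}+\pi^\ell$ \Comment{\emph{look ahead}}
\State $\bar q^{\,\ell}\gets\bar q^{\,\ell-1}+s^\ell$; extend each $\psi_i$ continuously to $[0,\bar q^{\,\ell}_i]$ with slope $\gamma_i^\ell$
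\State $q^\ell\gets\argmax\{\psi(q)-W\,\KL(q,u):q\in\cP,\ q\le\bar q^{\,\ell}\}$
\State $A_\ell\gets\{i:q_i^\ell=\bar q_i^{\,\ell}\}$; leave the loop if $A_\ell=\emptyset$
\State $s^{\ell+1}\gets(\bar q^{\,\ell}-v)_{A_\ell}$ \Comment{\emph{double the limits that were reached}}
\EndFor
\State $L\gets\ell$, \quad $q\gets q^L$, \quad $\gamma\gets\gamma^L$
\State Take a supergradient $\sigma$ of $\psi$ at $q$ such that $q$ maximizes $\ip{\sigma}{\cdot}-W\,\KL(\cdot,u)$ over $\cP$
\State $\Delta'\gets(\sigma-\gamma)\wedge wp$, \quad $u_i'\gets q_i\exp\big(-\Delta_i'/(Wp_i)\big)+e^{-J}$ for all $i$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
\emph{\textbf{(Proof in Appendix~\ref{app:upper})}}
Let $f$ be monotone DR-submodular and let $\cP$ be a polymatroid. A $(1-1/e-\eps)$-approximation can be found in
\[
O\big(\eps^{-1/2}\log^9(n/\eps)\big)
\]
rounds, each consisting of $\mathrm{poly}(n/\eps)$ queries.
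\end{thm}

\begin{cor}\label{cor:matroid}
\emph{\textbf{(Proof in Appendix~\ref{app:upper})}}
Given a matroid on $n$ elements and a value oracle for a non-negative monotone submodular set function, an independent set of expected value at least $(1-1/e-\eps)\OPT$ can be found in $O(\eps^{-1/2}\log^9(n/\eps))$ rounds of $\mathrm{poly}(n/\eps)$ value queries.
\end{cor}

We have not optimized the power of the logarithm, so the improvement over earlier bounds is in the regime of small $\eps$.

\subsection{$\Omega(1/\eps)$ Rounds for General Convex Bodies}

The restriction to polymatroids cannot be dropped. We hide paths in a network with $m$ layers, and make a flow lose a constant fraction of one layer's value when it leaves them. Flow conservation prevents the algorithm from avoiding this loss until it has traced the paths to their ends, and tracing them is sequential.

\begin{thm}\label{thm:lower}
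\emph{\textbf{(Proof in Appendix~\ref{app:lower})}}
There is an absolute constant $c_0>0$ such that the following holds for all large $n$ and all $n^{-c_0}\le\eps\le1/14$. There is a flow polytope $\cP\subseteq[0,1]^n$ of a directed acyclic network over which every randomized $(1-1/e-\eps)$-approximation for monotone DR-submodular functions that makes at most $2^{n^{1/3}}$ queries needs
\[
\Omega\left(\frac1\eps\cdot\frac{\log n}{\log(\eps^{-1}\log n)}\right)
\]
rounds. The same holds for the down-closure of $\cP$, and for monotone submodular set functions maximized over the vertices of $\cP$.
\end{thm}

Together with Proposition~\ref{prop:warm}(b), this shows that the exponent of $1/\eps$ for general convex bodies is exactly $1$. The theorem concerns relative error. It does not exclude faster rates that carry the smoothness constant as a factor.

\section{Related Work}

\paragraph{Continuous submodular maximization.} The continuous greedy method is due to \citet{calinescu11} and was extended to DR-submodular functions by \citet{bian17}. \citet{chen18} combined it with the meta-actions of \citet{streeter08}. The ratio $1-1/e$ cannot be improved with polynomially many queries \citep{nemhauser78,vondrak13}. Each layer of our hard instance contains a version of the standard example showing this.

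\paragraph{Adaptive complexity.} \citet{balkanski18} introduced the round model and proved a lower bound of order $\log n/\log\log n$ with nested hidden sets. We borrow this device for the logarithmic factor in Theorem~\ref{thm:lower}. For a cardinality constraint, $O(\eps^{-2}\log n)$ rounds suffice \citep{ene19,fahrbach19}. For matroids, \citet{balkanski19}, \citet{chekuri19} and \citet{enevladu19} obtained $\tilde O(\eps^{-3})$ rounds. The closest lower bound is that of \citet{li20}. They showed that under a cardinality constraint, $r\le n^{c}$ rounds leave an error of $\Omega(\min\{1/r,\log^2n/r^3\})$. Their instances also reveal one layer per round, but the layers are coupled by a quadratic penalty in the objective. Ours are coupled by the constraint, so the loss cannot be reduced by spreading it over many layers.

\paragraph{Acceleration.} Using a predicted gradient to weaken regularization goes back to mirror-prox \citep{nemirovski04} and optimistic learning \citep{rakhlin13}. \citet{wang18} derived accelerated convex methods in this way. For packing and covering linear programs, \citet{diakonikolas26} recently improved the dependence of width-independent parallel solvers from $1/\eps^2$ to $1/\eps$. That result also obtains acceleration from non-negativity, but its objective is linear.

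\section{Conclusion}

We showed that the rate at which $1-1/e$ can be approached depends on the geometry of the constraint. Up to logarithmic factors, the rate $1/K$ is optimal for general convex bodies, while every polymatroid admits the rate $1/K^2$. We have not proved a matching lower bound for polymatroids. Our results also leave undecided the bodies that lie between the two cases, such as intersections of two matroid polytopes.

\begin{thebibliography}{99}
\bibitem[Balkanski et~al.(2019)]{balkanski19} E.~Balkanski, A.~Rubinstein, and Y.~Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. In \emph{STOC}, 2019.
\bibitem[Balkanski and Singer(2018)]{balkanski18} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.
\bibitem[Bian et~al.(2017)]{bian17} A.~Bian, B.~Mirzasoleiman, J.~Buhmann, and A.~Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. In \emph{AISTATS}, 2017.
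\bibitem[Calinescu et~al.(2011)]{calinescu11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 2011.
\bibitem[Chekuri and Quanrud(2019)]{chekuri19} C.~Chekuri and K.~Quanrud. Parallelizing greedy for submodular set function maximization in matroids and beyond. In \emph{STOC}, 2019.
\bibitem[Chekuri et~al.(2010)]{chekuri10} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In \emph{FOCS}, 2010.
\bibitem[Chen et~al.(2018)]{chen18} L.~Chen, H.~Hassani, and A.~Karbasi. Online continuous submodular maximization. In \emph{AISTATS}, 2018.
\bibitem[Diakonikolas and Kornowski(2026)]{diakonikolas26} J.~Diakonikolas and G.~Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
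\bibitem[Ene and Nguyen(2019)]{ene19} A.~Ene and H.~L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. In \emph{SODA}, 2019.
\bibitem[Ene et~al.(2019)]{enevladu19} A.~Ene, H.~L. Nguyen, and A.~Vladu. Submodular maximization with matroid and packing constraints in parallel. In \emph{STOC}, 2019.
\bibitem[Fahrbach et~al.(2019)]{fahrbach19} M.~Fahrbach, V.~Mirrokni, and M.~Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. In \emph{SODA}, 2019.
\bibitem[Feldman et~al.(2011)]{feldman11} M.~Feldman, J.~Naor, and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. In \emph{FOCS}, 2011.
\bibitem[Li et~al.(2020)]{li20} W.~Li, P.~Liu, and J.~Vondr\'ak. A polynomial lower bound on adaptive complexity of submodular maximization. In \emph{STOC}, 2020.
\bibitem[Nemhauser and Wolsey(1978)]{nemhauser78} G.~Nemhauser and L.~Wolsey. Best algorithms for approximating the maximum of a submodular set function. \emph{Math. Oper. Res.}, 1978.
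\bibitem[Nemirovski(2004)]{nemirovski04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 2004.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin13} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.
\bibitem[Steinhardt and Liang(2014)]{steinhardt14} J.~Steinhardt and P.~Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In \emph{ICML}, 2014.
\bibitem[Streeter and Golovin(2008)]{streeter08} M.~Streeter and D.~Golovin. An online algorithm for maximizing submodular functions. In \emph{NIPS}, 2008.
\bibitem[Vondr\'ak(2013)]{vondrak13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM J. Comput.}, 2013.
\bibitem[Wang and Abernethy(2018)]{wang18} J.-K. Wang and J.~Abernethy. Acceleration through optimistic no-regret dynamics. In \emph{NeurIPS}, 2018.
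\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:warm}}\label{app:warm}

Both parts rest on the following regret bound.

\begin{lem}\label{lem:regret}
For every $z\in\cP$, Algorithm~\ref{alg:ofw} satisfies
\[
\sum_{k<K}\omega_k\big(f(x_{k+1})-f(x_k)\big)\ge a\sum_{k<K}\omega_k\ip{\nabla f(x_{k+1})}{z}-a(3\log n+4)\,U(x_0).
\]
\end{lem}
\begin{proof}
We may assume $U(x_0)>0$. Put $g_k=\nabla f(x_k)$ and $h_k=2\omega_k(g_k-g_{k+1})$, so that $0\le h_k\le p$ and $\theta_{k+1}=\theta_k+\omega_kg_k-h_k$. Let $\Psi(\theta)=\max_{q\in\cP}[\ip{\theta}{q}-\KL(q,\one/n)]$. By \eqref{eq:three},
\[
\Psi(\theta_{k+1})-\Psi(\theta_k+\omega_kg_k)\le\max_{q\ge0}\,[-\ip{h_k}{q}-\KL(q,q_k)]
=-\sum_ip_iq_{k,i}\big(1-e^{-h_{k,i}/p_i}\big)\le-\tfrac12\ip{h_k}{q_k}.
\]
Also $\Psi(\theta_k+\omega_kg_k)\le\Psi(\theta_k)+\omega_k\ip{g_k}{q_k}$. Hence
\[
\Psi(\theta_{k+1})-\Psi(\theta_k)\le\omega_k\ip{g_{k+1}}{q_k}\le\omega_k\big(f(x_{k+1})-f(x_k)\big)/a .
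\]
We sum over $k$ and use $\Psi(0)\le0$, $\theta_K\ge\sum_k\omega_kg_{k+1}-g_0$ and $\KL(z,\one/n)\le3(\log n+1)U(x_0)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:warm}]
(a) Let $\tau_0=\eps/J$, and start from $x=\tau_0\bar u$ and $t=\tau_0$. Since $x_i\,\partial_if(x)\le f(x)\le1$, we have $U(x)\le n^2/\tau_0$. While $U(x)>9M$, execute the following phase. Let $U_0$ be the current value of $U(x)$. For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, run Algorithm~\ref{alg:ofw} from the current point with $K=\lceil6(3\log n+4)\rceil$, $a=\tau/K$ and unit weights, and add $\tau$ to $t$. The phase ends after the first run that leaves $U(x)\le U_0/2$.

There are fewer than $J$ phases, and $x\in t\cP$ throughout. Consider a run that does not end its phase. By Lemma~\ref{lem:regret}, with $z$ attaining $U$ at the last point, it gains at least $\tau U_0/2-\tau U_0/6\ge3\tau$. Every run other than the first of a phase is twice as long as such a run. So after each run, $t\le\eps+\frac23f(x)$. Since $f(x)\le\max\{1,t\}$, this gives $t\le3/4$ and $f(x)\ge t-\eps$. In particular a phase has $O(J)$ runs, and $O(J^3)$ rounds are used.

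(b) Run Algorithm~\ref{alg:ofw} from $x_0$ with $K=\lceil\eps^{-1}\log n\rceil$, $a=(1-t_0)/K$ and $\omega_k=(1+a)^{k-K}$. Then $x_K\in\cP$. Put $m_k=1-f(x_k)$. Lemma~\ref{lem:regret} with $z=y$ and \eqref{eq:cert} give $\sum_k\omega_k(m_k-(1+a)m_{k+1})\ge-O(\eps)$. The sum telescopes, so
\[
m_K\le(1+a)^{-K}m_0+O(\eps)\le e^{t_0-1}(1-t_0)+O(\eps)\le1/e+O(\eps).
\]
It remains to rescale $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:matroid}}\label{app:upper}

We first analyze one call of Algorithm~\ref{alg:dir} with exact expectations. Lemma~\ref{lem:ray} collects facts about rays, Lemma~\ref{lem:loop} bounds the length of the loop, and Lemma~\ref{lem:slack} shows what is gained by looking ahead. They combine into the one-step bound of Lemma~\ref{lem:step}. Sampling is treated at the end.

The letter $C$ denotes absolute constants that do not depend on $C_0$. A quantity is \emph{negligible} if it is at most $(n/\eps)^Ce^{-J/3}$. We write $X\lesssim Y$ if $X\le CY$ up to a negligible term. In every call,
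\[
0\le g\le p,\qquad 1/n\le p_i\le C,\qquad u_i\ge e^{-J},\qquad \ip pu\le C,\qquad W\ge\eps^{3/2}.
\]
For all $z\in\cP$ we have $\ip pz\le C$, and hence $\KL(z,u)\le CJ$. For large $C_0$, negligible terms are much smaller than $wp_i$ and $W^2$. Since $|b_i(u)|\le wp_i$ on $S$, we also have $|\delta_i|\le u_i/J^2$.

\subsection{Auxiliary Lemmas}

Integration by parts gives $H(z)=\ip{G(z)}{z}$. Also $\nabla H(z)=\E g(\Lambda z)$, so $H$ is monotone and its gradient is antitone.

\begin{lem}\label{lem:ray}
Let $z>0$.
\begin{enumerate}
\item[(a)] If $(1-1/J)z\le z'\le(1+1/J)z$, then $c(z')\lesssim c(z)$.
\item[(b)] $G(z)-\E g((\Lambda+1)z)\le e\,c(z)$.
\item[(c)] If $z'\ge0$ and $\rho_i=z_i'/z_i$, then $H(z')\ge\sum_iz_i'\,G_i(\rho_iz)$.
\item[(d)] If $0\le\rho\le1+1/J$, then $\rho G_i(z)-(\rho-1)c_i(z)-\rho G_i(\rho z)\lesssim Jc_i(z)(\rho-1)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\nu_i(\tau)=-\frac{d}{d\tau}g_i(\tau z)\ge0$. Its integral is at most $p_i$, and
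\[
G_i(\rho z)=g_i(0)-\int_0^\infty e^{-\tau/\rho}\nu_i(\tau)\,d\tau,\qquad c_i(z)=\int_0^\infty\tau e^{-\tau}\nu_i(\tau)\,d\tau .
\]
Suppose $|\rho-1|\le3/J$. For $\tau\le J$, the factors $e^{-\tau/\rho}$ and $e^{-\tau}$ agree up to a constant. The range $\tau>J$ contributes negligibly to all integrals below.

(a) For such $\rho$, the vector $-\frac{d}{d\rho}G(\rho z)$ is both $\lesssim c(z)$ and $\gtrsim c(z)$. The same holds for $z'$. As $G$ is antitone,
\[
c(z')\lesssim J\big[G(z')-G((1+\tfrac1J)z')\big]\le J\big[G((1-\tfrac1J)z)-G((1+\tfrac3J)z)\big]\lesssim c(z).
\]

(b) This follows from $\Pr[\Lambda+1>\tau]-\Pr[\lambda>\tau]\le e\cdot\tau e^{-\tau}$.

(c) Integrate $g$ along the path $\tau\mapsto(\lambda z')\wedge(\tau z)$, which stays below $\tau z$. This gives $F(\lambda z')\ge\sum_iz_i\int_0^{\lambda\rho_i}g_i(\tau z)\,d\tau$. Now take expectations.

(d) The function $\rho\mapsto\rho\,(G_i(\rho z)-G_i(z))$ has value $0$ and derivative $-c_i(z)$ at $\rho=1$. For $|\rho-1|\le1/J$, its second derivative has absolute value $\int\tau^2\rho^{-3}e^{-\tau/\rho}\nu_i\lesssim Jc_i(z)$. For $\rho<1-1/J$, use $G_i(\rho z)\ge G_i(z)$ and $1-\rho\le J(1-\rho)^2$.
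\end{proof}

By part (a), we have $c_i(z)\le Cwp_i$ for $i\in S$ and all $z$ on the segment from $u$ to $v$. Likewise $wp_i\le Cc_i(v)$ for $i\in D$. From now on $G$ without an argument means $G(v)$. Since $\lambda v\le Z^0\le Z^1\le\cdots$, we have $G\ge\gamma^0\ge\gamma^1\ge\dots\ge0$. So every $\psi_i$ is concave and non-decreasing.

The next lemma is the only place where the exchange property is used.

\begin{lem}\label{lem:loop}
If $i\notin A_\ell$, then $q_i^{\ell+1}\le q_i^\ell$. Consequently $A_0\supseteq A_1\supseteq\cdots$ and $L=O(J)$.
\end{lem}
\begin{proof}
The objective is separable and strictly concave. This is unaffected by rescaling coordinates, so we argue in the original coordinates of the polymatroid. Write $z=q^\ell$ and $z'=q^{\ell+1}$, and suppose that $z_i'>z_i$ for some $i\notin A_\ell$. Call a set $X$ tight for $z$ if $z(X)=\mathrm{rk}(X)$. Tight sets are closed under union and intersection.

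If no set tight for $z$ contains $i$, let $h=\one_{\{i\}}$. Otherwise let $X$ be the smallest such set, and let $Y$ be the largest set that is tight for $z'$ and avoids $i$. Then
\[
z(X)+z'(Y)\ge\m{}\mathrm{rk}(X\cup Y)+\mathrm{rk}(X\cap Y)\ge z'(X\cup Y)+z(X\cap Y),
\]
so $z(X\setminus Y)\ge z'(X\setminus Y)$. As $i\in X\setminus Y$, some $j\in X\setminus Y$ has $z_j>z_j'$. Let $h=\one_{\{i\}}-\one_{\{j\}}$. Every set tight for $z$ that contains $i$ contains $j$, and every set tight for $z'$ that contains $j$ contains $i$.

In both cases, for small $\eta>0$, the points $z+\eta h$ and $z'-\eta h$ are feasible for iterations $\ell$ and $\ell+1$ respectively. By strict concavity, the sum of their objective values exceeds that of $z$ and $z'$. This is a contradiction.

Thus a coordinate outside $A_\ell$ never reaches its limit again. For $i\in A_\ell$ we have $2^\ell v_i/J\le q_i^\ell\le1$ and $v_i\ge e^{-J}/2$, which gives $\ell=O(J)$.
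\end{proof}

Since $A_L=\emptyset$, no limit is active at $q$, and the supergradient $\sigma$ exists. It satisfies $\gamma\le\sigma\le G$. Define
\[
\Delta=(G-\gamma)\wedge wp,\qquad R=\ip v\Delta,\qquad d^\ell=\Big(\gamma^\ell-\E g\big((\Lambda+1)v+\pi^\ell/2\big)\Big)_+ .
\]
The number $R$ measures how much looking ahead has lowered the gradient. The vector $d^\ell$ bounds how much the slope $\gamma^\ell$ overstates the true gain.

\begin{lem}\label{lem:slack}
We have $\ip{\pi^\ell}{d^\ell}\lesssim J^2R$ for every $\ell\le L$, and $w\ip p{v_{D_L}}\lesssim R$.
\end{lem}
\begin{proof}
Fix $\ell$, and write $\pi=\pi^\ell$ and $v'=v-v_{D_\ell}$. For $\mu\le\tau$ let $z(\mu,\tau)=\mu v'+\tau v_{D_\ell}\ge\mu v$, and put
\[
\bar g(\mu,\tau)=2\int_{1/2}^1g\big(z(\mu,\tau)+\eta\pi\big)\,d\eta,\qquad
\chi(\mu,\tau)=\ip{v'}{g(\mu v)-g(z(\mu,\tau)+\pi)} .
\]
Then $0\le\chi\le C$, and $\chi$ is non-decreasing in $\tau$. Since $Z^\ell=z(\lambda,\Lambda+1)+\pi$ and $g$ is antitone,
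\[
d^\ell\le\E\big[\bar g(\lambda,\Lambda+1)-\bar g(\Lambda+1,\Lambda+1)\big].
\]
We have $\frac12\ip\pi{\bar g(\mu,\tau)}=F(z(\mu,\tau)+\pi)-F(z(\mu,\tau)+\pi/2)$. The derivative of this expression in $\mu$ is at least $-\chi(\mu,\tau)$. The density of $\Lambda+1$ at a point $\tau\le J$ is at most $eJe^{-\tau}$, and the event $\Lambda+1>J$ has negligible probability. Hence
\[
\tfrac12\ip\pi{d^\ell}\le\E\int_0^{\Lambda+1}\chi(\mu,\Lambda+1)\,d\mu
\lesssim J\int_0^\infty e^{-\tau}\int_0^\tau\chi(\mu,\tau+1)\,d\mu\,d\tau=J\ip{v'}{G-\gamma^\ell}.
\]
For $i\notin D_\ell$, Lemma~\ref{lem:ray}(b) and the same comparison of densities give
\[
G_i-\gamma_i^\ell\le G_i-\E g_i((\Lambda+1)v+\pi)\lesssim c_i(v)+J\,\E\big[g_i(\lambda v)-g_i(\lambda v+\pi)\big]\le CJwp_i .
\]
As also $G_i-\gamma_i^\ell\le G_i-\gamma_i$, we get $G_i-\gamma^\ell_i\le CJ\Delta_i$. This proves the first claim.

For $i\in D_L\setminus D$ we have $\Delta_i=wp_i$, because $\gamma\le\E g(\lambda v+\pi^L)$. For $i\in D$ we have
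\[
wp_i/C\le c_i(v)\le G_i-\E g_i((\Lambda+1)v+\pi^0/2)\le G_i-\gamma_i+d_i^0,
\]
and so $wp_i\le C(\Delta_i+d_i^0)$. Since $\pi^0=J^3v_D$, the first claim gives $\ip{v_D}{d^0}\lesssim R/J$. Summing with weights $v_i$ proves the second claim.
\end{proof}

\subsection{One Step}

\begin{lem}\label{lem:step}
The output of Algorithm~\ref{alg:dir} satisfies
\[
1-f(x)-(1+a)H(q)\le W\,[\KL(y,u)-\KL(y,u')]+CW^2 .
\]
\end{lem}
\begin{proof}
Let $\kappa=\KL(q,u)$ and $\mathcal E=(R+W\kappa)/J+W^2$. We prove
\begin{align}
1-f(x)&\le aH(v)+\ip\gamma y+C\mathcal E,\label{eq:s1}\\
\ip\gamma y&\le\psi(q)+W[\KL(y,u)-\KL(y,u')]-\tfrac14(R+W\kappa)+W^2,\label{eq:s2}\\
\psi(q)+aH(v)&\le(1+a)H(q)+C\mathcal E.\label{eq:s3}
\end{align}
As $J$ exceeds any given absolute constant, their sum gives the lemma.

\emph{Proof of \eqref{eq:s1}.} Apply \eqref{eq:cert} at $x+aZ^L$ and take expectations. This gives $1-f(x)\le a\,\E F(Z^L)+\ip\gamma y$. We pass from $\lambda v$ to $Z^L$ through $Z^0,Z^1,\dots$, and bound each increment of $F$ by the gradient at its start. Since $\E[\Lambda+1-\lambda]=2$,
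\[
\E F(Z^L)-H(v)\le2\ip p{v_{D_L}}+J^3\ip p{v_D}+J^4\sum_{\ell<L}\ip{\gamma^\ell}{s^{\ell+1}} .
\]
Let $h=(1+\frac1{2J})v$. For $i\in A_\ell$ we have $q_i^\ell-h_i\ge s_i^{\ell+1}/2$, and the slopes of $\psi_i$ on $[0,q^\ell_i]$ are at least $\gamma_i^\ell$. So $\ip{\gamma^\ell}{s^{\ell+1}}\le2[\psi(q^\ell)-\psi(q^\ell\wedge h)]$.

The point $q^\ell$ is feasible for iteration $L$, so $\psi(q^\ell)\le\psi(q)+CJW$. By Lemma~\ref{lem:loop}, a coordinate can increase only when it is already above $h_i$. So $q\wedge h\le q^\ell\wedge h$, and therefore
\[
\tfrac12\ip{\gamma^\ell}{s^{\ell+1}}\le\psi(q)-\psi(q\wedge h)+CJW\le\ip p{(q-h)_+}+CJW\le CJ(\kappa+W).
\]
The last step uses $h\ge(1+\frac1{4J})u$ and the bound $\rho-1\le CJ(\rho\log\rho-\rho+1)$ for $\rho\ge1+\frac1{4J}$. With Lemma~\ref{lem:slack}, we obtain
\[
a\big(\E F(Z^L)-H(v)\big)\lesssim aJ^3R/w+aJ^6(\kappa+W)\le\mathcal E .
\]

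\emph{Proof of \eqref{eq:s2}.} We have $\gamma\le\sigma-\Delta'$. By \eqref{eq:three},
\[
\ip\sigma y\le\ip\sigma q+W[\KL(y,u)-\KL(y,q)]-W\kappa .
\]
Let $\tilde u=u'-e^{-J}\one$. Directly from the definition of $\KL$, and since $\Delta'\le Wp$,
\[
-\ip{\Delta'}y=W[\KL(y,q)-\KL(y,\tilde u)]-W\ip p{q-\tilde u}\le W[\KL(y,q)-\KL(y,\tilde u)]-\tfrac12\ip q{\Delta'}.
\]
Here $\KL(y,u')$ exceeds $\KL(y,\tilde u)$ by at most a negligible amount. Moreover,
\[
\ip q{\Delta'}\ge\tfrac12\ip v{\Delta'}-w\ip p{(v/2-q)_+}\ge\tfrac12\ip v{\Delta'}-Cw\kappa .
\]
Concavity of $\psi$ and $\psi(v)=\ip Gv$ give $\ip\sigma q\le\psi(q)-\ip{G-\sigma}v$. Finally, $\Delta\le\Delta'+(G-\sigma)$, so $\ip{G-\sigma}v+\frac14\ip v{\Delta'}\ge R/4$. Adding these bounds proves \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.} Let $q^\circ=q\wedge\bar q^{\,-1}$. We pass from $q^\circ$ to $q$ through the points $q\wedge\bar q^{\,\ell}$. The $\ell$-th increment is at most $s^\ell\le\pi^\ell/J^4$, and $\nabla H\ge\E g(\Lambda\bar q^{\,\ell})$ along it. For $\Lambda\le J$ we have $\Lambda\bar q^{\,\ell}\le(\Lambda+1)v+\pi^\ell/2$. So this gradient is at least $\gamma^\ell-d^\ell$, up to a negligible term. By Lemmas~\ref{lem:loop} and~\ref{lem:slack},
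\begin{equation}\label{eq:fresh}
H(q)-H(q^\circ)\ge\psi(q)-\ip G{q^\circ}-C\mathcal E .
\end{equation}
Define the dual norms $\|z\|^2=\sum_{i\in S}p_iz_i^2/u_i$ and $\|z\|_*^2=\sum_{i\in S}u_iz_i^2/p_i$ on the coordinates in $S$. Let $r=(q^\circ-u)_S$, so that $(q^\circ-v)_S=r-\delta$. On $S$, the value $q_i^\circ$ lies between $u_i$ and $q_i$ and is at most $2u_i$. Hence $\|r\|^2\le C\kappa$.

Apply Lemma~\ref{lem:ray}(c) with $z=v$ and $z'=q^\circ$. On $S$ use part (d). On $D$ use $\rho_i\le1$, which gives $G_i(\rho_iv)\ge G_i$. We get
\begin{equation}\label{eq:moderate}
H(q^\circ)\ge\ip G{q^\circ}-\ip{c(v)}{r-\delta}-CJw\|r-\delta\|^2-W^2 .
\end{equation}
In particular $H(q)\ge H(q^\circ)\ge\ip G{q^\circ}-CW$. As $H(v)=\ip Gv$, Lemma~\ref{lem:slack} yields
\[
aH(q)-aH(v)\ge a\ip G{r-\delta}-a\ip p{v_D}-CW^2\ge a\ip G{r-\delta}-C\mathcal E .
\]
Adding this to \eqref{eq:fresh} and \eqref{eq:moderate} gives
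\begin{equation}\label{eq:mismatch}
\psi(q)+aH(v)-(1+a)H(q)\le\ip{b(v)}{r-\delta}+CJw\|r-\delta\|^2+C\mathcal E .
\end{equation}

It remains to bound the first-order term in \eqref{eq:mismatch}; the shift $\delta$ was chosen for this purpose. We have $b(z)=\int_0^\infty(1-a-\tau)e^{-\tau}g(\tau z)\,d\tau$. So $|b_i(v)-b_i(u)|\le\sum_jB_{ij}|\delta_j|$ for the symmetric, entrywise non-negative matrix
\[
B=-\int_0^1\!\!\int_0^\infty\tau(1+\tau)e^{-\tau}\,\nabla^2F\big(\tau(u+\eta\delta)\big)\,d\tau\,d\eta .
\]
For $i\in S$, the formula for $c$ in the proof of Lemma~\ref{lem:ray} gives $(Bu)_i\lesssim J\int_0^1c_i(u+\eta\delta)\,d\eta\le CJwp_i$. Since $\delta$ is supported on $S$, the Cauchy--Schwarz inequality gives
\[
\|b(v)-b(u)\|_*^2\le\sum_{i\in S}\frac{u_i(Bu)_i}{p_i}\sum_{j\in S}B_{ij}\frac{\delta_j^2}{u_j}\le(CJw)^2\|\delta\|^2 .
\]
By the choice of $\delta$, we have $\|b(u)\|_*=\frac WJ\|\delta\|$ and $\ip{b(u)}\delta=\frac WJ\|\delta\|^2$. As $Jw=W/J^2$, the first two terms on the right of \eqref{eq:mismatch} are together at most
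\[
\frac WJ\Big(\tfrac32\|\delta\|\,\|r\|-\tfrac12\|\delta\|^2+\frac CJ\big(\|r\|^2+\|\delta\|^2\big)\Big)\le\frac{CW}{J}\|r\|^2\le C\mathcal E .\qedhere
\]
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each step has length at most $aJ<1-t$. So $x\in t\cP\subseteq\cP$ throughout, and $m=1-f(x)\in[0,1]$. For the untruncated exponential variable $\xi$,
\[
\E\big[e^{a\xi}(m-aF(\xi q))\big]=(1+a)(m-aH(q))=m+a\big(m-(1+a)H(q)\big).
\]
Truncating $\xi$ at $J$ changes this by a negligible amount. Consider the potential
\[
\Phi=e^t\big(1-f(x)\big)+e^taW\,\KL(y,u).
\]
The coefficient $e^taW$ is proportional to $e^t(1-t)^2$, which decreases on $[0,1]$. So by Lemma~\ref{lem:step}, a step increases $\Phi$ in expectation by at most $CaW^2\le C\eps a$.

A step increases $t$ in expectation by at least $a/2$. Hence the expected sum of the values $a$ over all steps is at most $2$. By the choice of $N$, the final time also satisfies $\E[1-t]\le2\eps$. Initially,
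\[
\Phi\le e^{t_0}(1-t_0+\eps)+CaWJ\le1+C\eps .
\]
At the end, therefore, $\E[e^t(1-f(x))]\le1+C\eps$, and so $\E f(x)\ge1-1/e-C\eps$. We now rescale $\eps$.

It remains to replace expectations by estimates. All gradient entries lie in $[0,C]$. By Hoeffding's inequality, $\mathrm{poly}(n/\eps)$ parallel samples estimate any of the required vectors to within $e^{-J}$ per entry, except with probability $e^{-J}$. We clip the estimated slopes to $[0,p]$ and replace them by their running minima. We also replace the sets $D_\ell$ by their running unions.

The estimates enter the proof in three ways. First, the tests defining $S$ and $D_\ell$ now hold with $w$ replaced by $w/2$ or $2w$, which changes only the constants $C$. Second, the two identities relating $b(u)$ and $\delta$ acquire negligible errors. Third, the slopes of $\psi$ change by negligible amounts, while $\psi$ stays concave and non-decreasing. Thus Lemma~\ref{lem:loop} is unaffected, and the other inequalities acquire negligible errors, which the term $CW^2$ absorbs. The probability that some estimate fails is negligible, and $f\ge0$.

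By Lemma~\ref{lem:loop}, each step takes $O(J)$ rounds. The total is $O(NJ+J^3)=O(J^9/\sqrt\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matroid}]
Delete the loops, and apply Theorem~\ref{thm:upper} to the multilinear extension over the matroid polytope. Every marginal value lies in $[0,\OPT]$. So one round of $\mathrm{poly}(n/\eps)$ value queries estimates any gradient, or any average of gradients, with negligible error. The main loop tolerates this as above. In the warm start we use running minima of upper estimates of the gradients, which changes Lemma~\ref{lem:regret} by a negligible term. The best singleton has value in $[\OPT/n,\OPT]$ and supplies the guesses $M$.

Swap rounding \citep{chekuri10} turns a point of the matroid polytope into a random independent set whose expected value is at least the multilinear extension at that point, and it makes no value queries. We round the output of every guess and use one more round to select the best set.
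\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation of this appendix is independent of the previous ones. Let $\alpha=1-1/e$ and
\[
m=\Big\lfloor\frac1{14\eps}\Big\rfloor,\qquad h=\Big\lfloor\frac{c_1\log n}{\log(\eps^{-1}\log n)}\Big\rfloor,\qquad T=mh,\qquad\eta=\frac1{100T},
\]
\[
\mu_0=2\log(1/\eta),\qquad d=\lceil6\mu_0/\eta\rceil,\qquad s=\lceil\sqrt n\,d^{h+1}/\eta\rceil ,
\]
where $c_1>0$ is a small absolute constant. If $c_0$ is small enough, then $h\ge3$ for large $n$. We show that $T-2\ge T/3$ rounds do not suffice.

\subsection{The Instance}

The network consists of $s$ disjoint \emph{lanes}. A lane has a source followed by $m$ levels, each with vertex set $[d]^h$. Its $j$-th \emph{layer} of edges joins every vertex of level $j-1$ (the source if $j=1$) to every vertex of level $j$ by $d$ parallel edges. The polytope $\cP$ consists of the edge flows that send, in every lane, one unit from the source to the last level. The number of edges is at most $smd^{2h+1}\le\sqrt n\,T^{O(h)}$, which is at most $n$ for small $c_1$. We pad with unused coordinates.

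Independently in each lane, choose a uniformly random string $\sigma\in[d]^T$. Its $m$ consecutive blocks of length $h$ name one \emph{hidden vertex} in each level. The source also counts as hidden. Between each pair of consecutive hidden vertices, mark one of the $d$ parallel edges uniformly at random.

Let $k=(j-1)h+\ell$ with $1\le\ell\le h$. Let $C_k$ be the set of edges in layer $j$, over all lanes, whose tail is hidden and whose head agrees with the hidden vertex of level $j$ in its first $\ell-1$ symbols. Let $B_k\subseteq C_k$ consist of those whose head disagrees with it in the $\ell$-th symbol. The sets $B_k$ are disjoint. Every path from a source to the last level either visits only hidden vertices or uses an edge of some $B_k$.

For $x\in[0,1]^n$, let $\beta_k=x(B_k)/s$. Let $sa_j$ be the mass of $x$ on the marked edges of layer $j$, so that $a_j\le1$. Let $sb_j$ be its mass on the edges of layer $j$ that are neither marked nor in any $B_k$. Let $s\mu_j$ be its total mass in layer $j$. Fix three twice continuously differentiable functions:
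\begin{itemize}
\item $\phi$ is concave and increasing, $\phi(t)=t$ on $[0,\eta]$, and $t/2\le\phi(t)\le t/2+\eta$ for $t\ge0$.
\item $\theta$ is concave and non-decreasing, $\theta(t)=t$ for $t\le1-2\eta$, and $\theta$ is constant for $t\ge1-\eta$.
\item $A(0)=1$, $A'(0)=-1$ and $A''(t)=e^{-t}\min\{1,(2-t/\eta)_+\}$.
\end{itemize}
Then $A(t)=e^{-t}$ on $[0,\eta]$. On $[0,1]$, the function $A$ is convex and decreasing and lies below $e^{-t}$. Comparison with the tangents of $e^{-t}$ at $\eta$ and $2\eta$ gives $0\le A(1)\le2\eta$. Define
\[
f(x)=\sum_{j=1}^m\theta\big(1-E_j(x)\big),\qquad E_j(x)=A(a_j)\,e^{-b_j}\prod_{(j-1)h<k\le jh}e^{-\phi(\beta_k)} .
\]
Each $E_j$ is a product of non-negative, decreasing, convex functions of non-negative linear forms. So its first derivatives are non-positive and its second derivatives are non-negative. Hence $f$ is non-negative, monotone and DR-submodular. The marked edges form a vertex of $\cP$, and so
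\[
m(1-2\eta)\le\OPT\le m .
\]

\subsection{One Symbol per Round}

By averaging, it suffices to consider deterministic algorithms. Let $f^{(r)}$ be obtained from $f$ by replacing $A(a_j)$ with $e^{-a_j}$ for all $j$, and $\phi(\beta_k)$ with $\beta_k$ for all $k>r$. It depends only on the first $r$ symbols of each lane. Consider the idealized run in which round $r$ is answered according to $f^{(r)}$. A query $x$ of round $r$ in this run depends only on the first $r-1$ symbols. We condition on these symbols and fix a layer $j$.

If $\mu_j>\mu_0$, then $E_j\le e^{-\mu_j/2}<\eta$ for both $f$ and $f^{(r)}$. So their $j$-th terms equal the same constant near $x$.

Suppose instead that $\mu_j\le\mu_0$. Let $X$ be either the set of marked edges of layer $j$, or a set $C_k$ of this layer with $k>r$. Each edge lies in $X$ with probability at most $1/d$. For $C_k$, this is because membership prescribes the symbol $\sigma_{k-1}$, on which we have not conditioned. So $\E\,x(X)\le s\mu_0/d\le\eta s/6$. The lanes contribute independently to $x(X)$, and each contributes at most $d^{h+1}$. By the Chernoff bound,
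\begin{equation}\label{eq:chernoff}
\Pr[x(X)\ge\eta s]\le2^{-\eta s/d^{h+1}}\le2^{-\sqrt n}.
\end{equation}
Outside these events, $a_j<\eta$ and $\beta_k<\eta$ for all $k>r$ in this layer. So the $j$-th terms of $f$ and $f^{(r)}$ again agree near $x$.

A union bound over the at most $2^{n^{1/3}}$ queries shows that, with probability at least $1-2^{-\sqrt n/2}$, the real run coincides with the idealized run.

\subsection{The Value of the Output}

Let $x\in\cP$ be the output of the idealized run after at most $T-2$ rounds. It depends only on the first $T-2$ symbols, and $\mu_j=1$ for all $j$. By \eqref{eq:chernoff}, with probability at least $1-2^{-\sqrt n/2}$, we have $a_j<\eta$ for all $j$ and $x(C_T)<\eta s$.

Decompose $x$ into paths. A path that visits only hidden vertices ends with an edge of $C_T$, and every other path meets some $B_k$. Hence $\sum_k\beta_k\ge1-\eta$. Using $\theta(t)\le t$ and $1-e^{-t}\le\alpha+(t-1)/e$, we obtain
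\[
f(x)\le m\alpha+\frac1e\sum_{k=1}^T\big(\phi(\beta_k)-\beta_k\big)\le m\alpha+\frac1e\Big(\eta T-\frac{1-\eta}2\Big)\le m\alpha-0.17 .
\]
On the other hand, $\alpha\,\OPT\ge m\alpha-0.02$. Therefore
\[
f(x)\le\alpha\,\OPT-\tfrac17\le\Big(\alpha-\frac1{7m}\Big)\OPT\le(\alpha-2\eps)\OPT .
\]
The exceptional events have total probability less than $\eps$. So the expected ratio of the real run is below $\alpha-\eps$.

For the down-closure, replace the output by a point of $\cP$ that dominates it, which can only increase $f$. For set functions, restrict $f$ to $\{0,1\}^n$. The restriction is monotone and submodular, and the lower bound on $\OPT$ was attained at a vertex of $\cP$. \qed

\end{document}
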